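# BOUNDARY ADJUSTED DENSITY ESTIMATION WHEN THE SUPPORT IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract:* A boundary adjustment aims to give the kernel density estimate the accuracy it would have if the density continued past the edge of its support. This paper shows that the aim can be reached without knowing where the edge is. We consider bounded densities that vanish off an unknown compact subset $D$ of the unit cube in $\mathbb R^d$. The set satisfies a two-sided corkscrew condition, which allows Lipschitz and some fractal boundaries. The density need not be smooth or bounded away from zero. One estimate, computed from the data alone, has a mean integrated squared error over $D$ at most $1+o(1)$ times the kernel risk of any extension of the density whose norm is polynomially bounded in $n$. This holds for each symmetric, integrable and square integrable kernel, uniformly over bandwidths between $n^{-(1-\zeta)/d}$ and $o(1/\log n)$, for any $\zeta>0$. For larger bandwidths an extra term of order $(\log n)^d/n$ suffices. For the sinc kernel, which is also covered, neither the bandwidth limit nor the extra term can be improved, even when $D$ is known.

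*Key words and phrases:* Bandwidth selection, boundary effects, kernel density estimation, oracle inequality, Remez inequality, unknown support.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. The kernel estimate with kernel $w$ and bandwidth $\beta$ is

$$\hat f_\beta(x)=n^{-1}\sum_{i=1}^n w_\beta(x-X_i),\qquad w_\beta(x)=\beta^{-d}w(x/\beta). \tag{1.1}$$

The tuning of (1.1) is well understood. Stone (1984) proved that cross-validation is asymptotically as good as the best bandwidth for every bounded density. On the line, Dalelane (2005), Rigollet (2006) and Efromovich (2008) obtained oracle inequalities with leading constant one in which the shape of the filter is selected as well.

These results give little comfort when $f$ is cut off at the boundary of a set $D$, since the best estimate of the form (1.1) is then itself poor. Chiu (2000) explained the trouble in the frequency domain. The boundary places energy at high frequencies, and a bandwidth selector responds by undersmoothing everywhere. For a known endpoint on the line, he estimated this energy and removed it before smoothing, thereby recovering the rate $n^{-4/5}$. Other remedies for a known endpoint are the reflection method of Schuster (1985) and the pseudodata of Cowling and Hall (1996).

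For known multivariate domains, adaptive rates were obtained by Bertin, El Kolei and Klutchnikoff (2019). Pointwise rates on complicated known domains are given by Bertin, Klutchnikoff and Ouimet (2025), who also discuss unknown convex domains, and by Bertin and Klutchnikoff (2026). Allard (2025) found the exact minimax constant for Sobolev ellipsoids on a known domain in the Gaussian sequence model. Corrections that do not use the location of the boundary were proposed by Berry and Sauer (2017) and, on the line, by Cattaneo, Jansson and Ma (2020). These papers establish orders of bias, rates of convergence, or worst-case risks over a smoothness class.

We ask whether the effect of the boundary can be removed altogether, for each individual density. Imagine a statistician who may continue $f$ outside $D$ in the most favorable way, who receives data from the continuation, and who is told the best kernel and bandwidth. Can one do as well from the actual sample, without being told $D$?

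Theorem 1 shows that one can, with leading constant one, when the error is integrated over $D$. The density must be bounded and $D$ must satisfy a corkscrew condition. The continuation must have a polynomially bounded norm, and the bandwidth must lie between $n^{-(1-\zeta)/d}$ and $c/\log n$. The density may jump along one part of the boundary and vanish to any order along another. Thus the sample may locate the boundary sharply in some places and hardly at all in others, and this is the main difficulty.

Section 2 defines the benchmark. Section 3 gives the procedure and the main theorem. In Section 4 we bound the error outside $D$ and show that the limit $1/\log n$ is sharp. The proofs are in Section 5.

## 2. MISE in the Absence of Boundary Effects

We write $|x|$ for the maximum norm of a point, $|x|_2$ for its Euclidean norm, and $B(x,r)=\{y:|y-x|<r\}$. For a set $S$, $|S|$ is its volume and $\|\cdot\|_S$ is the norm of $L^2(S)$. The subscript is omitted when $S=\mathbb R^d$. Let $W(\lambda)=\int w(x)\exp(i\lambda\cdot x)dx$.

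The risk of an estimate is

$$\mathrm{MISE}_D(\hat f)=E\int_D\{\hat f(x)-f(x)\}^2dx. \tag{2.1}$$

Up to the factor $\sup f$, this bounds the mean squared error at a new observation. The error outside $D$ reflects the separate problem of estimating the set, and is treated in Section 4.

An *extension* of $f$ is a real function $F\in L^2(\mathbb R^d)$ that equals $f$ on $D$. Our benchmark is

$$R_n(F,w,\beta)=\|F-w_\beta*F\|^2+\frac{\|w\|^2}{n\beta^d}. \tag{2.2}$$

For $F=f$ this is the usual expression for the MISE of (1.1); see (2.4) of Chiu (2000). If $F\ge0$ and a Poisson process with intensity $nF$ could be observed on the whole space, the kernel estimate would have bias $w_\beta*F-F$. Its variance, integrated over $D$, would be asymptotic to the second term in (2.2) as $\beta\to0$. So (2.2) describes kernel smoothing with the boundary taken away.

Some limit on the size of $F$ is needed, because functions with spectrum in any given cube are dense in $L^2(D)$. We require $\|F\|\le n^A$ for an arbitrary constant $A$.

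## 3. The Boundary Adjusted Procedure

We suppose that the data lie in $[0,1)^d$. Dyadic cubes are half-open, and $aQ$ is the cube concentric with $Q$ and $a$ times as wide. Let $L$ be the smallest power of two that is at least $\log\log n$, and put

$$T=2^{\lceil(\log n)^{1/5}\rceil},\quad M=2^{\lceil(\log n)^{2/5}\rceil},\quad N=2^{\lceil(\log n)^{3/5}\rceil},\quad K=2^{\lceil(\log n)^{4/5}\rceil}.$$

What matters about these numbers is that

$$L^L\log n=T^{o(1)},\quad T=M^{o(1)},\quad M^L=N^{o(1)},\quad N=K^{o(1)},\quad K=n^{o(1)}. \tag{3.1}$$

Divide the data into a pilot sample and a validation sample, each of size $m=\lceil n/L\rceil$, and a main sample of size $n'=n-2m$. Let $\nu(S)$ be the number of pilot points in $S$.

**Step 1: finding a set inside the support.** Start from $[0,1)^d$, and split a cube $Q$ into $2^d$ equal cubes whenever $\nu(3Q)>K$. The final cubes are called *leaves*.

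For a leaf $Q$ of side $\ell$, the dyadic cubes of side $\ell/M$ are its *cells*. The *neighbors* of a cell $S$ are the cells contained in $(2L+1)S$. A cell is *full* if all of its neighbors contain pilot points, *void* if none does, and *mixed* otherwise. Let $G_Q$ be the union of the full cells in $3Q$. The leaf is *regular* if $|G_Q|\ge|Q|/L$ and the mixed cells in $Q$ have total volume at most $|Q|/T$.

The unit cube is now divided into four sets:

- $Y$ is the union of the leaves that are not regular;
- $G=(\bigcup_QG_Q)\setminus Y$;
- $Z$ consists of the points outside $G$ whose leaf is regular and whose cell is mixed;
- $Z_0$ consists of the points outside $G$ whose leaf is regular and whose cell is void.

**Step 2: smoothing on $G$.** A candidate estimate is specified by four choices:

- a power of two $j$ with $2\le j\le L$;
- an even function $v$ that vanishes outside $[-j,j]^d$, is constant inside each dyadic cube of side $1/j$, and takes values in $\{0,1/j,\dots,1\}$;
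- a bandwidth $h\in[1/n,1]$ that is an integer power of $1+1/L$;
- a collection $\mathcal P$ of dyadic cubes of side $1/j$ in $[0,1)^d$.

Let $J=j\lceil\log n\rceil$. Let $V$ be the convolution of $v$ with the density of the average of $J$ independent vectors uniform on $[-1/j,1/j]^d$, and let $\tilde w$ have Fourier transform $V$. Outside the cubes of $\mathcal P$, the candidate is (1.1) with kernel $\tilde w$ and bandwidth $h$, computed from the main sample.

On $G\cap P$, for $P\in\mathcal P$, the candidate is $\sum_i\hat\theta_i\psi_i$. Here $\{\psi_i\}$ is an orthonormal basis, in $L^2(G\cap P)$, of the polynomials of degree at most $\lceil(\log j)/(jh)\rceil$, and $\hat\theta_i$ is the average of $\psi_i1_{G\cap P}$ over the main sample.

Each candidate is truncated to $[0,L]$ and set to zero off $G$. On $G$, let $\tilde f$ be a candidate $g$ that minimizes

$$\int_Gg^2-\frac2m\sum g(X_i), \tag{3.2}$$

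where the sum is over the validation sample.

**Step 3: completing the estimate.** On each leaf in $Y$, of side $\ell$ say, let $\tilde f$ be the pilot histogram, equal to $\nu(S)/(m|S|)$ on dyadic bins $S$ of side $\ell/N$.

For a regular leaf $Q$, let $p_Q$ be the polynomial of degree at most $L$ closest to $\tilde f$ in $L^2(G_Q)$. On $Z\cap Q$, let $\tilde f$ be $p_Q$ truncated to $[-T\eta_Q,T\eta_Q]$, where

$$\eta_Q=K/(m|Q|).$$

Set $\tilde f=0$ on $Z_0$ and outside the unit cube. The final estimate $\hat f$ is $\tilde f$ truncated to $[0,L]$.

The following assumptions are used in the analysis. None of their ingredients enters the procedure.

**Assumption 1.** The density $f$ is at most $b$ and vanishes off a compact set $D\subset[0,1)^d$. There is a $\gamma>0$ such that, for all $x\in\mathbb R^d$ and $0<r\le1$, the cube $B(x,r)$ contains a cube $B(y,\gamma r)$ that lies in $D$ if $x\in D$, and lies outside $D$ if $x\notin D$.

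**Assumption 2.** The kernel $w$ is real, symmetric, square integrable and not zero. Its transform $W$ is bounded, is continuous almost everywhere, and tends to zero at infinity.

The condition on $D$ is the corkscrew condition of Jerison and Kenig (1982). It holds for convex bodies, closures of Lipschitz domains and the von Koch snowflake, and it excludes cusps. Assumption 2 holds for every nonzero symmetric kernel in $L^1\cap L^2$. It also holds for the sinc kernel, whose transform is the indicator of $[-1,1]^d$.

**Theorem 1.** *Let $w$ satisfy Assumption 2, and fix positive $\gamma,b,A,\zeta$ and $\varepsilon$. There are $c>0$ and $n_0$, depending only on $d$, $w$ and these constants, with the following property. For $n\ge n_0$, every $(D,f)$ satisfying Assumption 1, every extension $F$ with $\|F\|\le n^A$, and every $\beta$ with $n^{-(1-\zeta)/d}\le\beta\le c/\log n$,*

$$\mathrm{MISE}_D(\hat f)\le(1+\varepsilon)R_n(F,w,\beta). \tag{3.3}$$

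*In addition:*

*(a) One pair $(c,n_0)$ serves for all kernels with $\|w\|=1$ whose transform is a nonincreasing function of $|\lambda|_2$ with values in $[0,1]$.*

*(b) Suppose that $\int\exp(t|x|)|w(x)|dx<\infty$ for some $t>0$, and fix $r>0$. Then (3.3) remains true, with $c$ and $n_0$ depending also on $r$, when the squared bias in (2.2) is integrated only over the set $D^r$ of points within distance $r$ of $D$.*

Since $F=f$ is allowed, nothing is lost asymptotically, over this range of bandwidths, when no adjustment was needed. Part (b) covers the Gaussian and compactly supported kernels. For these, the benchmark is not charged for any bias away from $D$.

It may not be clear how a histogram with very small bins can be part of an efficient estimate. On each leaf there are two possibilities. If $f$ is extremely close to a polynomial on the nearby part of $D$, the empty cells trace the boundary, the leaf is regular, and only a thin layer has to be extrapolated. Otherwise the benchmark already has a substantial bias there, and the extra error of the histogram is negligible beside it.

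**Corollary 1.** *In the setting of (3.3), there is a constant $C$ such that, for all large $n$ and all $\beta\ge n^{-(1-\zeta)/d}$,*

$$\mathrm{MISE}_D(\hat f)\le(1+\varepsilon)R_n(F,w,\beta)+C(\log n)^d/n. \tag{3.4}$$

**Corollary 2.** *Fix positive $s,H,\gamma,b$ and $A$. Consider all $(D,f)$ satisfying Assumption 1 for which $f$ has an extension with $\|F\|\le n^A$ whose Fourier transform $\phi$ obeys $(2\pi)^{-d}\int|\lambda|_2^{2s}|\phi(\lambda)|^2d\lambda\le H$. Let $\omega_d$ be the volume of the Euclidean unit ball. Uniformly over these pairs,*

$$\mathrm{MISE}_D(\hat f)\le\{1+o(1)\}\Big\{\frac{(2s+d)H}{d}\Big\}^{d/(2s+d)}\Big\{\frac{s\,\omega_d}{(2\pi)^d(s+d)n}\Big\}^{2s/(2s+d)}.$$

This is the bound of Pinsker (1980), familiar as the exact minimax risk for problems with no boundary; see Rigollet (2006). Here it is reached with $D$, $s$ and $H$ all unknown.

These results are asymptotic. The constants in (3.1) were chosen to keep the proofs simple, and we make no claim about moderate sample sizes. The estimate is nonnegative, but need not integrate to one.

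## 4. The Error Outside the Support and the Limit on the Bandwidth

We first consider the part of the error that (2.1) leaves out.

**Theorem 2.** *Suppose that Assumption 1 holds, and that $O(t^{-\alpha})$ dyadic cubes of side $t$ meet $\partial D$. Then*

$$E\int_{\mathbb R^d\setminus D}\hat f^2\le n^{\alpha/d-1+o(1)}.$$

For a Lipschitz boundary the bound is $n^{-1/d+o(1)}$. The exponent $1/d$ is that of the minimax rate for estimating a Lipschitz support from uniform data (Korostelev and Tsybakov (1993)).

For a finite union of intervals on the line the bound is $n^{-1+o(1)}$. In that case, for fixed $D$ and $\zeta\in(0,1/2)$, (3.3) holds for the MISE over the *whole line* whenever $n^{-1+\zeta}\le\beta\le n^{-\zeta}$. Neither the endpoints nor their number need be known.

The next result shows that the limit $c/\log n$ comes from the boundary itself and not from our ignorance of it.

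**Theorem 3.** *Let $D$ be as in Assumption 1, let $w$ be the sinc kernel, and put $\beta=\tau/\log n$. There are numbers $\varrho(\tau)>1$ for all $\tau>0$, with $\varrho(\tau)\to\infty$ as $\tau\to\infty$, such that the following holds for each $\tau$ and all large $n$. For every estimate $\check f$, which may use $D$, there is a density $f\le2/|D|$ on $D$ with a nonnegative extension $F$, $\|F\|\le n$, for which*

$$R_n(F,w,\beta)=\frac1n\Big(\frac{\log n}{\pi\tau}\Big)^d\qquad\text{and}\qquad\mathrm{MISE}_D(\check f)\ge\varrho(\tau)R_n(F,w,\beta).$$

Thus, for this kernel, $c$ must tend to zero with $\varepsilon$ in Theorem 1. Also, the order of the last term in (3.4) cannot be reduced, even if $1+\varepsilon$ is replaced by an arbitrarily large constant.

## 5. Proofs

Throughout, $n$ is large, and $C$ is a generic constant that does not depend on $n$. In Sections 5.1 to 5.3, all constants and $o(1)$ terms are uniform over the objects in the statements. We use (3.1) without further mention.

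### 5.1. Preliminaries

Brudnyi and Ganzburg (1973) proved the following Remez inequality. If $B$ is a convex body, $S\subset B$ has positive volume, and $q$ is a real polynomial of degree at most $k$, then $\sup_B|q|\le(4d|B|/|S|)^k\sup_S|q|$. On at least half of $S$, $|q|$ is at most twice its mean over $S$. Hence

$$\sup_B|q|\le2\Big(\frac{8d|B|}{|S|}\Big)^k\frac1{|S|}\int_S|q|. \tag{5.1}$$

Suppose that $u\in L^2$ has spectrum in $[-\Lambda,\Lambda]^d$, and let $q$ be its Taylor polynomial of degree $k$ at $x_0$. Expanding the exponential in the inversion formula gives

$$|u(x)-q(x)|\le\Lambda^{d/2}\|u\|\{ed\Lambda r/(k+1)\}^{k+1},\qquad|x-x_0|\le r. \tag{5.2}$$

Next, there is a $\kappa\in(0,1]$, depending on $\gamma$ and $d$, such that in any dyadic cube of side $\ell\le1$,

$$\text{the proportion of dyadic subcubes of side }t\text{ that meet }\partial D\text{ is at most }C(t/\ell)^\kappa. \tag{5.3}$$

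To see this, take $i$ with $2^{-i}\le\gamma/4$ and apply Assumption 1 at the center of the cube. At least one of its $2^{id}$ subcubes of side $2^{-i}\ell$ misses $\partial D$. Iteration gives (5.3).

If a cell of side $t$ contains a point $x\notin D$, then $B(x,Lt)$ contains a whole cell outside $D$ once $\gamma L\ge2$. That cell is a neighbor and is almost surely empty. Therefore

$$G_Q\subset D\quad\text{for every leaf }Q. \tag{5.4}$$

In the same way, a cell that meets $D$ has a neighbor contained in $D$.

Put $\mu(S)=m\int_Sf$. Let $\mathcal E$ be the event that all pilot points lie in $D$ and

$$|\nu(S)-\mu(S)|\le\mu(S)^{1/2}\log n+\log^2n \tag{5.5}$$

for every dyadic cube $S$ with side in $[n^{-2},1]$. By Bernstein's inequality, $P(\mathcal E^c)\le4n^{2d}\exp(-\tfrac12\log^2n)$. As $0\le\hat f\le L$, the complement of $\mathcal E$ contributes $o(n^{-2})$ to any of our risks.

On $\mathcal E$ we have $|\nu(S)-\mu(S)|\le\mu(S)/4+2\log^2n$ for these cubes. So an empty one has $\mu(S)\le3\log^2n$, and no cube of side at most $1/n$ is split. A leaf has $\nu(3Q)\le K$. It also has $\nu(7Q)>K$, because its parent was split. Hence every leaf satisfies

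$$\mu(3Q)\le2K,\qquad\mu(7Q)\ge K/2,\qquad|Q|\ge1/n, \tag{5.6}$$

where the last bound follows from the second and $f\le b$. The leaves have $O(\log n)$ different sizes, so each point lies in at most $C\log n$ of the cubes $7Q$.

### 5.2. The error off the set $G$

The following deterministic lemma is the main step. It says that, on $D\setminus G$, the estimate is as accurate as *any* band-limited approximation to $f$.

**Lemma 1.** *Fix $A,\zeta>0$. Let $u$ be a real function with $\|u\|\le n^A$ and spectrum in $[-\Lambda,\Lambda]^d$, where $1\le\Lambda^d\le n^{1-\zeta}$. Put $\Delta=f-u$ and $\delta=\|\Delta\|_D+(\Lambda^d/n)^{1/2}$. Then, on $\mathcal E$,*

$$\|\tilde f-f\|_{D\setminus G}\le\|\Delta\|_{D\setminus G}+o(1)\big(\delta+\|\tilde f-f\|_G\big).$$

**Proof.** Let $\ell_0$ be the largest power of $1/2$ not exceeding $n^{-\zeta/(4d)}/\Lambda$. Call a dyadic cube *small* if its side is at most $\ell_0$, and *large* otherwise. Cubes that miss $D$ can be ignored.

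For a small cube $Q$ that meets $D$, let $q$ be the Taylor polynomial of $u$ of degree $L$ at its center. Since $L\to\infty$, (5.2) gives $|u-q|\le n^{-4}$ on $7Q$. Define

$$\eta=\frac K{m|Q|},\qquad s=\sup_{7Q}|q|,\qquad\sigma=\sigma_Q=|Q|^{-1/2}\|\Delta\|_{D\cap7Q}+n^{-3}.$$

Then $\|f-q\|_{D\cap7Q}\le C\sigma|Q|^{1/2}$ and $\int_{D\cap7Q}|f-q|\le C\sigma|Q|$. Summing over the small leaves gives

$$\sum_Q\sigma_Q^2|Q|\le C\delta^2\log n. \tag{5.7}$$

By Assumption 1, $D\cap3Q$ contains a cube of volume $(2\gamma)^d|Q|$. Applying (5.1) to this cube, we find that

$$s\le C^L(\eta+\sigma)\qquad\text{whenever }\mu(3Q)\le2K. \tag{5.8}$$

Finally, for any $S\subset D$ we have $\|f\|_S^2\le\|f\|_S\|\Delta\|_S+\int_Sf|u|$, and so

$$\|f\|_S\le\|\Delta\|_S+\Big(\int_Sf|u|\Big)^{1/2}. \tag{5.9}$$

*(i) Small leaves with $\sigma\le M^{-2dL}\eta$.* We show that such a leaf is regular and that $Z_0\cap Q\cap D$ is empty.

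By (5.6), $\eta|Q|/2\le\int_{7Q}f\le C(s+\sigma)|Q|$, so $s\ge\eta/C$. Let $S$ be a cell contained in $D\cap7Q$. By (5.1),

$$\int_Sf\ge\int_S|q|-C\sigma|Q|\ge\eta|Q|\{C^{-L}M^{-d(L+1)}-CM^{-2dL}\}\ge\eta|Q|M^{-2dL}.$$

Thus $\mu(S)\ge KM^{-2dL}>3\log^2n$, and $S$ contains a pilot point.

All neighbors of cells in $3Q$ lie in $7Q$, so three conclusions follow.

- A cell in $Q$ that meets $D$ has a neighbor inside $D$, and is therefore not void.
- A cell in $3Q$ whose neighbors all lie in $D$ is full. The cube used for (5.8) then gives $|G_Q|\ge\gamma^d|Q|\ge|Q|/L$.
- The neighbors of a mixed cell cover points both in and outside $D$, so one of them meets $\partial D$. By (5.3), the mixed cells in $Q$ have volume at most $CL^dM^{-\kappa}|Q|\le|Q|/T$.

This proves the claim.

*(ii) The other small leaves.* Here $\eta<M^{2dL}\sigma$, and (5.8) gives $s\le M^{3dL}\sigma$.

Suppose first that $Q\subset Y$. Let $\Pi$ denote averaging over the $N^d$ bins of $Q$. By (5.5) and (5.6),

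$$\|\tilde f-\Pi f\|_Q^2\le\frac{2N^d(2K\log^2n+N^d\log^4n)}{m^2|Q|}\le K^{-1/2}\eta^2|Q|.$$

Since $f=1_Dq+1_D(f-q)$ and $1-\Pi$ is a contraction,

$$\|f-\Pi f\|_Q\le\|f-q\|_{D\cap Q}+\|(1-\Pi)(1_Dq)\|_Q.$$

On a bin that misses $\partial D$, the oscillation of $1_Dq$ is at most $CL^2s/N$, by Markov's inequality for the derivative of a polynomial. On the other bins it is at most $2s$, and their proportion is at most $CN^{-\kappa}$. The last norm is therefore at most $Cs|Q|^{1/2}(L^2/N+N^{-\kappa/2})$. Using the bounds on $\eta$ and $s$, we obtain

$$\|\tilde f-f\|_{D\cap Q}\le\|\Delta\|_{D\cap Q}+\sigma|Q|^{1/2}/T. \tag{5.10}$$

Suppose next that $Q$ is regular, and put $S=Z_0\cap Q\cap D$. Void cells are empty, so

$$\int_Sf\le3M^d(\log^2n)/m\le K^{-1/2}\eta|Q|.$$

Since $\tilde f=0$ and $|u|\le s+n^{-4}$ on $S$, (5.9) gives

$$\|\tilde f-f\|_S\le\|\Delta\|_S+\sigma|Q|^{1/2}/T. \tag{5.11}$$

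*(iii) Large leaves.* Put $\eta_0=K/(m\ell_0^d)$. As $\Lambda^d/n\le n^{-\zeta}$,

$$\eta_0\le2^dKLn^{\zeta/4}\Lambda^d/n\le n^{-\zeta/5}\delta.$$

Let $S$ be any measurable subset of $D\setminus G$ covered by large leaves. By construction, $|\tilde f|\le N^d\eta_0$ on $S$.

Divide the large leaves into dyadic cubes $Q'$ of side $\ell_0$. Each has $\mu(3Q')\le2K$, so (5.8) applies to those that meet $D$. Summing over them and using the Cauchy–Schwarz inequality, we get

$$\int_Sf|u|\le C^L\eta_0\sum_{Q'}|Q'|(\eta_0+\sigma_{Q'})\le C^L\eta_0(\eta_0+\delta)=o(\delta^2).$$

By (5.9),

$$\|\tilde f-f\|_S\le\|\Delta\|_S+o(\delta). \tag{5.12}$$

From (i), (5.7), (5.10) and (5.12) it follows in particular that $\|\tilde f-f\|_{Y\cap D}\le2\delta$.

*(iv) The layer $Z$ in small leaves.* Let $Q$ be small and regular. The polynomial $p_Q-q$ is the orthogonal projection of $\tilde f-q$ in $L^2(G_Q)$. By (5.4),

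$$\|p_Q-q\|_{G_Q}\le\|\tilde f-f\|_{G_Q}+C\sigma|Q|^{1/2}.$$

Since $|G_Q|\ge|Q|/L$, (5.1) gives

$$\sup_Q|p_Q-q|\le(CL)^{L+1}\big(|Q|^{-1/2}\|\tilde f-f\|_{G_Q}+\sigma\big).$$

Truncating $p_Q$ increases its distance from $q$ by at most $(s-T\eta)_+$, which is at most $C^L\sigma$ by (5.8). The set $S=Z\cap Q\cap D$ has volume at most $|Q|/T$. Hence

$$\|\tilde f-f\|_S\le\|\Delta\|_S+T^{-1/3}\big(\|\tilde f-f\|_{G_Q}+\sigma|Q|^{1/2}\big). \tag{5.13}$$

Also, because $G_Q\subset G\cup(Y\cap D)$,

$$\sum_Q\|\tilde f-f\|_{G_Q}^2\le C\big(\|\tilde f-f\|_G^2+\delta^2\big)\log n. \tag{5.14}$$

Now take $S$ in (5.12) to be the whole part of $D\setminus G$ that lies in large leaves. The sets in (5.10) to (5.13) then partition $D\setminus G$. We combine these bounds by Minkowski's inequality in $\ell^2$. The lemma follows from (5.7), (5.14) and $T^{-2/3}\log n\to0$. ∎

### 5.3. Proof of Theorem 1 and its corollaries

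We first record the standard bound for selection on a validation sample.

**Lemma 2.** *For each $\varepsilon>0$, conditionally on the pilot and main samples,*

$$E\|\tilde f-f\|_G^2\le(1+\varepsilon)\min_g\|g-f\|_G^2+L^C/n,$$

*where the minimum is over the candidates.*

**Proof.** The logarithm of the number of candidates is at most $L^C$. Let $g^*$ attain the minimum, and write $P_m$ for the empirical measure of the validation sample. By (3.2),

$$\|\tilde f-f\|_G^2\le\|g^*-f\|_G^2+2(P_m-P)(\tilde f1_G-g^*).$$

Put $y=x+L^C$. By Bernstein's inequality, with probability at least $1-e^{-x}$, every candidate satisfies

$$(P_m-P)(g-g^*)\le(2by/m)^{1/2}\|g-g^*\|_G+2Ly/m.$$

Also $\|\tilde f-g^*\|_G\le2\|\tilde f-f\|_G$. On this event, therefore,

$$\|\tilde f-f\|_G^2\le(1+\varepsilon)\|g^*-f\|_G^2+CLy/m.$$

Integration over $x$ finishes the proof. ∎

**Proof of Theorem 1.** We may take $\varepsilon<1/4$. It suffices to obtain the factor $1+O(\varepsilon)$, with an absolute implied constant. For a bounded function $U$, let $U[F]$ denote the function whose Fourier transform is $U(\beta\lambda)$ times that of $F$.

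*Choice of a candidate.* Define

$$a=\min\big\{1,\ (1-\varepsilon-|1-W|)_+/(1-2\varepsilon)\big\}.$$

Then

$$1-a\le\frac{|1-W|}{1-2\varepsilon},\qquad a\le\frac{|W|}{1-2\varepsilon},\qquad a=1\ \text{ where }|1-W|\le\varepsilon. \tag{5.15}$$

Choose $\Lambda_0$ so that $|W(\lambda)|\le\varepsilon$ for $|\lambda|>\Lambda_0$. Then $a$ vanishes for such $\lambda$.

On each dyadic cube of side $1/j$, let $v$ be the supremum of $a$ over the points within distance $2/j$ of the cube, rounded up to a multiple of $1/j$. As $a$ is continuous almost everywhere, dominated convergence gives $\|v\|\to\|a\|$ as $j\to\infty$.

Let $h$ be a grid bandwidth in $[\beta,(1+1/L)\beta]$. Let $\mathcal P$ consist of the cubes $P$ for which $3P$ meets $\partial D$. By (5.3), their total volume is at most $Cj^{-\kappa}$.

We take $j\ge A+4$ to be a sufficiently large power of two, independent of $n$, and then take $c\le1/(4ej^3)$. Since $\|V\|\le\|v\|$, we can arrange that

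$$\|\tilde w\|^2\le\{1+O(\varepsilon)\}\|w\|^2.$$

We have $V(y)\ge a(y')$ whenever $|y-y'|\le1/j$. If $a(\beta\lambda)>0$, then $|h\lambda-\beta\lambda|\le\Lambda_0/L\le1/j$. Hence $a(\beta\lambda)\le V(h\lambda)\le1$ for all $\lambda$.

Put $u=\tilde w_h*F$ and $\Delta=f-u$. Then $\|u\|\le n^A$, and $u$ has spectrum in $[-\Lambda,\Lambda]^d$ with $\Lambda=(\Lambda_0+4)/h$ and $\Lambda^d\le n^{1-\zeta/2}$. Moreover,

$$\|\Delta\|_D\le\|(1-a)[F]\|. \tag{5.16}$$

*Risk of the candidate.* We condition on the pilot sample. If $w^0$ has Fourier transform $v$, then

$$\tilde w_h(x)=w_h^0(x)\prod_{i=1}^d\Big(\frac{\sin y_i}{y_i}\Big)^J,\qquad y_i=\frac{x_i}{jJh}.$$

The choice of $c$ gives $|\tilde w_h(x)|\le n^{-j}|w_h^0(x)|$ for $|x|\ge1/j$.

If $P\notin\mathcal P$ meets $G$, then $3P\subset D$, so $F=f$ on $3P$. By the Cauchy–Schwarz inequality, $|\tilde w_h*f-u|\le n^{-2}$ on $P$. The integrated variance of the kernel estimate is at most $\|\tilde w\|^2/(n'\beta^d)$.

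Now let $P\in\mathcal P$. The degree $k$ used on $P$ is at least $j\log n$. For large $j$ it also satisfies $ed\Lambda/\{2j(k+1)\}\le1/e$. By (5.2), $u$ is within $n^{-2}$ of a polynomial of that degree on $P$. So the bias of the series estimate has norm at most $\|\Delta\|_{G\cap P}+n^{-2}|P|^{1/2}$. Its integrated variance is at most $b/n'$ times the number of terms, and this number is at most $|P|(2\log j)^d/\beta^d$.

Truncation to $[0,L]$ cannot increase the error. The candidate $g$ therefore satisfies

$$E\|g-f\|_G^2\le(\|\Delta\|_G+n^{-2})^2+\frac{\|\tilde w\|^2+Cb(\log j)^dj^{-\kappa}}{n'\beta^d}.$$

Take $j$ so large that $Cb(\log j)^dj^{-\kappa}\le\varepsilon\|w\|^2$. We have $n'/n\to1$, and $L^C=o(\beta^{-d})$ because $\beta\le c/\log n$. Lemma 2 now gives

$$E\|\tilde f-f\|_G^2\le\{1+O(\varepsilon)\}\Big(\|\Delta\|_G^2+\frac{\|w\|^2}{n\beta^d}\Big). \tag{5.17}$$

*Conclusion.* On $\mathcal E$, Lemma 1 with $\zeta/2$ in place of $\zeta$ yields

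$$\|\tilde f-f\|_{D\setminus G}^2\le\|\Delta\|_{D\setminus G}^2+o(1)\Big(\|\Delta\|_D^2+\frac1{n\beta^d}+\|\tilde f-f\|_G^2\Big).$$

Take conditional expectations and add (5.17). The two bias terms sum to $\|\Delta\|_D^2$, which does not depend on the pilot sample. By (5.16),

$$\mathrm{MISE}_D(\hat f)\le\{1+O(\varepsilon)\}\Big(\|(1-a)[F]\|^2+\frac{\|w\|^2}{n\beta^d}\Big). \tag{5.18}$$

Together with (5.15), this proves (3.3).

*Part (a).* The kernel entered the argument only through $\|w\|$, $\Lambda_0$ and the convergence of $\|v\|$. In the stated class, $W^2(\lambda)\omega_d|\lambda|_2^d\le(2\pi)^d$, so one $\Lambda_0$ serves for all kernels. The level sets of $a$ are Euclidean balls of bounded radius. Before rounding, passing from $a$ to $v$ enlarges their radii by at most $3d^{1/2}/j$. Hence $\|v\|^2\le\|a\|^2+C/j$ uniformly over the class.

*Part (b).* We change the extension, using the iteration of Landweber (1951). Let $b_0=1+\int|w|$, and put

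$$S=1-(1-W)^2/b_0^2,\qquad U=b_0^{-2}(1-W)\sum_{i=0}^{k-1}S^i.$$

Then $0\le S\le1$ and $(1-W)U=1-S^k$. With $z=F-w_\beta*F$, we have $F=S^k[F]+U[z]$. Define

$$F_1=S^k[F]+U[z1_{D^r}].$$

Choose $k=O(\log n)$ so that $(1-\varepsilon^2/b_0^2)^k\le n^{-A-2}$. By (5.15),

$$\|(1-a)[F_1]\|\le n^{-2}+\|z\|_{D^r}/(1-2\varepsilon).$$

The norm $\int e^{t|x|}d|\xi|$ of a signed measure $\xi$ is submultiplicative under convolution. So $U$ is the transform of a measure whose norm is at most $C^k$. Since $F-F_1=U[z-z1_{D^r}]$, it follows that

$$\|F-F_1\|_D\le C^ke^{-tr/\beta}b_0n^A\le n^{-2}$$

when $c$ is small enough.

Thus $F_2=F_1+1_D(F-F_1)$ is an extension of $f$ with $\|F_2\|\le(k+2)n^A\le n^{A+1}$, and

$$\|(1-a)[F_2]\|\le2n^{-2}+\|z\|_{D^r}/(1-2\varepsilon).$$

Apply (5.18) to $F_2$, with $A+1$ in place of $A$. ∎

**Proof of Corollary 1.** Only $\beta>c/\log n$ needs attention. Let $w'$ be the sinc kernel. Take $\beta'=c'/\log n$, where $c'\le c/\Lambda_0$ is small enough for Theorem 1 to apply to $w'$. If $|\lambda|>1/\beta'$, then $|1-W(\beta\lambda)|\ge1-\varepsilon$. Hence

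$$R_n(F,w',\beta')\le(1-\varepsilon)^{-2}R_n(F,w,\beta)+C(\log n)^d/n,$$

and the result follows on adjusting $\varepsilon$. ∎

**Proof of Corollary 2.** Take $W(\lambda)=(1-|\lambda|_2^s)_+$. Then

$$R_n(F,w,\beta)\le H\beta^{2s}+\frac{2s^2\omega_d}{(2\pi)^d(s+d)(2s+d)\,n\beta^d}.$$

The minimizing $\beta$ is of order $n^{-1/(2s+d)}$, so Theorem 1 applies. The minimum is the stated bound. ∎

### 5.4. Proof of Theorem 2

Work on $\mathcal E$, and suppose that $\hat f(x)\ne0$ at a point $x\notin D$. By (5.4), $x\in Y\cup Z$. Let $Q$ be its leaf and $\ell$ the side of $Q$. Then $3Q$ contains a pilot point, and so meets $\partial D$.

Such leaves of side $\ell$ have total volume at most $C\ell^{d-\alpha}$. On them, $\hat f\le N^dK/(m\ell^d)$ outside $G$. By (5.6), $\ell\ge n^{-1/d}$. Summing over dyadic $\ell$ gives

$$\int_{\mathbb R^d\setminus D}\hat f^2\le C(N^dK/m)^2\sum_{\ell\ge n^{-1/d}}\ell^{-d-\alpha}\le n^{\alpha/d-1+o(1)}.\qquad∎$$

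### 5.5. Proof of Theorem 3

Put $\Lambda=1/\beta-1$, and let $\mathcal B$ be the space of real $L^2$ functions with spectrum in $[-\Lambda,\Lambda]^d$. We show that data on $D$ resolve as many directions in $\mathcal B$ as correspond to a strictly larger set.

*Enlarging $D$.* Fix a cube $B=B(x_0,r)$ with $|B\cap D|\ge\vartheta|B|>0$, and put $D'=D\cup B$. Let $a_0=8d/\vartheta$ and $k=\lceil2a_0ed\Lambda r\rceil$. By (5.2), each $u\in\mathcal B$ is within $\Lambda^{d/2}(2a_0)^{-k}\|u\|$ of a polynomial of degree $k$ on $B$. Applying (5.1) with $S=B\cap D$, we obtain

$$\|u\|_{D'}\le\exp(C_\vartheta r\Lambda)\|u\|_D+o(1)\|u\|, \tag{5.19}$$

where $C_\vartheta$ depends only on $\vartheta$ and $d$.

Call $B$ *admissible* if $C_\vartheta r\le\tau/5$. The exponential in (5.19) is then at most $n^{1/5}$. For every $\tau$, a sufficiently small cube centered on $\partial D$ is admissible with $\vartheta=\gamma^d$, and it has $|D'|>|D|$. Any given cube containing $D$ is admissible once $\tau$ is large. It therefore suffices to obtain the ratio $(1-2\varepsilon)|D'|/|D|$ for each admissible $B$ and each small $\varepsilon>0$.

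*Counting directions.* We use the trace argument of Landau (1967). Let $\chi(x-y)$ be the reproducing kernel of $\mathcal B$, so that $\chi(0)=\|\chi\|^2=(\Lambda/\pi)^d$. Let $t_i\in[0,1]$ be the eigenvalues of the quadratic form $\|u\|_{D'}^2$ on $\mathcal B$. Since $\chi^2/\chi(0)$ is an approximate identity,

$$\sum t_i=|D'|\chi(0),\qquad\sum t_i^2=\int_{D'}\int_{D'}\chi^2(x-y)\,dx\,dy=\{1-o(1)\}|D'|\chi(0).$$

The number of $t_i\ge1/2$ is at least $\sum(2t_i^2-t_i)$. By (5.19), $\mathcal B$ therefore has a subspace of dimension $\{1-o(1)\}|D'|(\Lambda/\pi)^d$ on which $\|u\|\le2n^{1/5}\|u\|_D$.

*The lower bound.* Let $F_0\ge0$ be a multiple of a dilated Fejér kernel, with spectrum in $[-1,1]^d$, such that $\int_DF_0=1$ and $1-\varepsilon\le|D|F_0\le1+\varepsilon$ on $D$. In the subspace just found, impose the condition $\int_DuF_0=0$. Take a basis $u_1,\dots,u_I$ of the resulting space that is orthonormal in $L^2(D,F_0\,dx)$. For $|\theta_i|\le n^{-1/3}$, put

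$$F_\theta=F_0\Big(1+\sum_i\theta_iu_i\Big),\qquad f_\theta=F_\theta1_D.$$

We have $\sup|\sum\theta_iu_i|\le C\Lambda^{d/2}n^{1/5}I^{1/2}n^{-1/3}\to0$. So $F_\theta\ge0$, $\|F_\theta\|\le2\|F_0\|$, and $f_\theta$ is a density bounded by $2/|D|$. The spectrum of $F_\theta$ lies in $[-1/\beta,1/\beta]^d$, which gives $R_n(F_\theta,w,\beta)=(\pi\beta)^{-d}/n$.

The Fisher information for each $\theta_i$ is $1+o(1)$ per observation. Give the $\theta_i$ independent smooth priors that vanish at $\pm n^{-1/3}$ and have information $O(n^{2/3})$. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the expected sample information and the prior information. The Bayes risk for each $\theta_i$ is thus at least $\{1-o(1)\}/n$.

Finally, $\theta_i=\int_Df_\theta u_i$. With $\check\theta_i=\int_D\check fu_i$, Bessel's inequality gives

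$$\sum_i(\check\theta_i-\theta_i)^2\le\int_D\frac{(\check f-f_\theta)^2}{F_0}\le\frac{|D|}{1-\varepsilon}\|\check f-f_\theta\|_D^2.$$

Hence, for some $\theta$,

$$\mathrm{MISE}_D(\check f)\ge\{1-\varepsilon-o(1)\}\frac I{n|D|}\ge(1-2\varepsilon)\frac{|D'|}{|D|}R_n(F_\theta,w,\beta).\qquad∎$$
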